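\documentclass{amsart}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Nin}{N_{\mathtt{in}}}
\newcommand{\Nout}{N_{\mathtt{out}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Nearly Tight Regret for Bandit with Graph Feedback via Packing Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the mini-max regret of every weakly observable feedback graph on $N$ vertices up to a factor $O((\log\log N)^{1/3})$, once the horizon $T$ exceeds a fixed polynomial in $N$. Earlier general bounds left a gap of a power of $\log N$. The governing parameter $\Lambda_G$ is the largest entropy of a fractional packing supported on an independent set. We give an algorithm with regret $O(\Lambda_G^{1/3}T^{2/3})$, which improves the partition-based bounds of He and Zhang for all partitions at once. Our lower bound matches it up to constants on hypercubes, on all regular bipartite graphs, and on graphs of bounded degeneracy such as trees and planar graphs. We also show that $m$ disjoint loop-less cliques have regret $\Theta(m^{1/3}T^{2/3})$ for large $T$, whatever their sizes. This refutes a conjecture of He and Zhang.
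\end{abstract}

\maketitle

\section{Introduction}

A player who pulls one of $N$ arms in each of $T$ rounds sees only the loss of that arm in the \emph{multi-armed bandit} problem (MAB), and sees all losses in \emph{learning with expert advice}. Bandit with graph feedback~\cite{MS11} contains both games. The arms are the vertices of a directed graph $G=(V,E)$, and a pull reveals the losses of the out-neighbors of the pulled arm. The difficulty of $G$ is measured by its mini-max regret $R^*(T)$.

Alon, Cesa-Bianchi, Dekel and Koren~\cite{ACDK15} showed that the regret grows like $T^{1/2}$, $T^{2/3}$ or $T$ according to whether $G$ is strongly observable, weakly observable or non-observable. For weakly observable graphs they placed the coefficient of $T^{2/3}$ between $\Omega((\delta/\log^2N)^{1/3})$ and $O((\delta\log N)^{1/3})$, where $\delta$ is the weak domination number. Chen, Huang, Li and Zhang~\cite{CHLZ21} replaced $\delta$ in the upper bound by its fractional relaxation. He and Zhang~\cite{HZ22} then introduced a regret decomposition over a partition of the graph. If the partition consists of strongly observable singletons and $m$ observable blocks, with sizes $n_k\ge2$ and fractional domination numbers $\delta^*_k$, their main bound for large $T$ is
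\begin{equation}\label{eq:hz}
O\Big(\Big(m\sum_{k=1}^m(\delta^*_k)^2\Big)^{\frac16}T^{\frac23}+\Big(\sum_{k=1}^m\delta^*_k\log n_k\Big)^{\frac13}T^{\frac23}\Big).
\end{equation}
Chen, He and Zhang~\cite{CHZ23} proved that this is tight for disjoint unions of complete bipartite graphs. To our knowledge, tight bounds have remained confined to special families, and the following question has stayed open.

\begin{quote}
\emph{Which parameter of a weakly observable graph is the coefficient of $T^{2/3}$?}
\end{quote}

We answer it up to a doubly logarithmic factor. A \emph{packing} of $S\subseteq V$ is a vector $y\in\mathbb R_{\ge0}^S$ that gives total weight at most $1$ to the out-neighborhood of every vertex of $G$. The largest total weight of a packing is the fractional domination number $\delta^*(S)$. We maximize the entropy instead:
\[
\Lambda(S):=\max_{y\text{ packing of }S}\ \sum_{u\in S}y_u\log\frac{e}{y_u},
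\qquad
\Lambda_G:=\max_{I\text{ independent}}\Lambda(I).
\]
Independent sets are not allowed to contain self-loops. We call $\Lambda(S)$ the \emph{packing entropy} of $S$.

\begin{theorem}\label{thm:main}
Let $G$ be a weakly observable graph with $N$ vertices and maximum in-degree $\Delta$. For every $T\ge(2N)^{12}$,
\[
\frac1{64}\left(\frac{\Lambda_G}{1+2\log\log(8\Delta)}\right)^{\frac13}T^{\frac23}\ \le\ R^*(T)\ \le\ 170\,\Lambda_G^{\frac13}\,T^{\frac23}.
\]
\end{theorem}

The upper bound is at most a constant times~\eqref{eq:hz} for every partition, and the algorithm needs no partition. It also implies $R^*(T)=O(\alpha^{1/3}T^{2/3})$, where $\alpha$ is the independence number, in place of the universal bound $O(N^{1/3}T^{2/3})$ of~\cite{HZ22}. Theorem~\ref{thm:main} is not a constant-factor characterization. Each of its two sides is attained, up to constants, by a family of graphs with $\Delta\to\infty$, so the gap cannot be closed using $\Lambda_G$ and $\Delta$ alone.

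The algorithm has two ingredients. The first is a multiplicative update in which the weight of an arm is also spent on exploring that arm. It behaves like exponential weights while the weight is small, and like a Tsallis entropy method when the weight is large. By itself it gives a bound for all horizons.

\begin{theorem}\label{thm:static}
For every observable graph and every $T\ge1$,
\[
R^*(T)\le33\,\Lambda(V)^{\frac13}T^{\frac23}\le33\Big(\delta^*(V)\log\frac{eN}{\delta^*(V)}\Big)^{\frac13}T^{\frac23}.
\]
\end{theorem}

The second ingredient is that arms still in contention are cheap to pull. Expensive exploration is needed only for the contenders that no contender observes, and these form an independent set. The adversary can change this set during the game, so we decompose the regret along time.

On several families our two bounds meet. He and Zhang proved the bound $O((\sum_k\log n_k)^{1/3}T^{2/3})$ for disjoint loop-less cliques of sizes $n_k$, and conjectured that it is optimal \cite[Section~5.2.1]{HZ22}. In fact the sizes do not matter.

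\begin{theorem}\label{thm:cliques}
If $G$ is a disjoint union of $m\ge2$ loop-less cliques, each with at least two vertices, then $R^*(T)=\Theta(m^{1/3}T^{2/3})$ for $T\ge(2N)^{12}$.
\end{theorem}

For the hypercube they constructed a special partition and obtained an upper bound. We show that their bound is optimal, and that the same rate holds much more generally.

\begin{theorem}\label{thm:regular}
If $G$ is an undirected $d$-regular bipartite graph with $d\ge1$ and $N\ge4$, then for $T\ge N$,
\[
R^*(T)=\Theta\Big(\Big(\frac Nd\log(ed)\Big)^{\frac13}T^{\frac23}\Big).
\]
\end{theorem}

Finally, we extend their tight bound for undirected graphs of bounded degree to graphs of bounded degeneracy.

\begin{theorem}\label{thm:degenerate}
Let $G$ be weakly observable and let $V_0$ be its set of vertices without self-loops. If the underlying simple undirected graph is $d$-degenerate, then $R^*(T)=\Theta_d(\Lambda(V_0)^{1/3}T^{2/3})$ for $T\ge(2N)^{12}$.
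\end{theorem}

\paragraph{\bf Related Works}
The closest works are~\cite{ACDK15,CHLZ21,HZ22,CHZ23}. The lower bound of~\cite{CHLZ21} in terms of fractional domination loses an integrality gap. Ours applies to fractional packings directly, and it contains the lower bound of~\cite{CHZ23} for weakly observable graphs (Section~\ref{sec:lower}). The hard instances are those of~\cite{ACDK15}; what is new is their analysis. Sharper bounds for strongly observable graphs, which we do not study, appear in~\cite{EECC23,KC23,CHZ23}. In particular, the factor $\log(N/\alpha)$ of~\cite{EECC23} is an analogue of the logarithm in Theorem~\ref{thm:static}. Recent work on best-of-both-worlds guarantees~\cite{TI24,LY26} and on switching costs~\cite{CCC26} keeps factors polylogarithmic in $N$.

Our algorithm borrows several ideas. Its update is a variant of Prod with multiple learning rates~\cite{CMS07,GSE14}, run on sleeping experts~\cite{BM07}. Prod was used to obtain unequal guarantees against different experts in~\cite{SNL14}. Exploration that depends on the current weights appears in~\cite{AMS12,HZ22}, and other combinations of Shannon and Tsallis entropy appear in~\cite{EK21,HZ22}. Restarts on dyadic intervals are used as in~\cite{DGS15}. The dual formula for $\Lambda$ in Lemma~\ref{lem:entropy} is a weighted form of the classical alteration bound for dominating sets \cite[Theorem~1.2.2]{AS16}.

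\section{Preliminaries}

Logarithms are natural and $[n]=\{1,\dots,n\}$. For a nonnegative vector $x$ we write $x(S)=\sum_{v\in S}x_v$, and $|x|$ for the sum of all its entries. The vector $\be_v$ is a standard basis vector, $\one_S$ is the indicator vector of $S$, and $z_+=\max\{z,0\}$.

\subsection{Graphs}
Let $G=(V,E)$ be a directed graph with $N\ge2$ vertices, possibly with self-loops. The in-neighbors and out-neighbors of $v$ form the sets $\Nin(v)$ and $\Nout(v)$. The graph is \emph{observable} if every vertex $u$ has an in-neighbor. We assume this throughout and fix one such in-neighbor $\nu(u)$. A vertex is \emph{strongly observable} if it has a self-loop or if all other vertices are its in-neighbors. An observable graph is \emph{weakly observable} if some vertex is not strongly observable. An \emph{independent set} is a nonempty set that spans no edge and no self-loop. Every weakly observable graph has one.

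By linear programming duality,
\[
\delta^*(S)=\max\{|y|:y\text{ is a packing of }S\}=\min\{|x|:x\in\mathbb R^V_{\ge0},\ x(\Nin(u))\ge1\text{ for all }u\in S\}.
\]
Put $H(y)=\sum_uy_u\log(e/y_u)$, where zero entries contribute zero. The function $z\mapsto z\log(en/z)$ increases on $(0,n]$. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:jensen}
H(y)\le z\log(en/z)\qquad\text{if $y\in\mathbb R^n_{\ge0}$ and $|y|\le z\le n$.}
\end{equation}
The next lemma is proved in Appendix~\ref{app:entropy}.

\begin{lemma}\label{lem:entropy}
Let $S\subseteq V$ be nonempty.
\begin{enumerate}
\item[(a)] $\Lambda(S)=\min_{x\in\mathbb R^V_{\ge0}}\big(|x|+\sum_{u\in S}e^{-x(\Nin(u))}\big)$. In particular, $\Lambda$ is monotone and subadditive.
\item[(b)] $1\le\delta^*(S)\le\Lambda(S)\le\delta^*(S)\log\big(e|S|/\delta^*(S)\big)\le|S|$.
\item[(c)] There is $x^S\in\mathbb R^V_{\ge0}$ with $|x^S|\le2\Lambda(S)$ such that the numbers $\theta^S_u:=x^S(\Nin(u))$ satisfy $\theta_u^S\ge1$ for $u\in S$ and $\sum_{u\in S}e^{-\theta^S_u}\le\Lambda(S)$.
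\end{enumerate}
\end{lemma}

We also set $x^\varnothing=0$.

\subsection{Bandit with Graph Feedback}
The player knows $G$ and $T$. The losses $\ell^{(1)},\dots,\ell^{(T)}\in[0,1]^V$ are fixed in advance. In round $t$ the player pulls a random arm $A_t$, pays $\ell^{(t)}(A_t)$ and observes $\ell^{(t)}$ on $\Nout(A_t)$. The regret against an arm $u$ is
\[
R_u(T)=\E\sum_{t=1}^T\big(\ell^{(t)}(A_t)-\ell^{(t)}(u)\big).
\]
The mini-max regret $R^*(T)$ is the infimum over algorithms of the supremum of $R_u(T)$ over arms and loss sequences. We write $\F_t$ for the history of the first $t$ rounds, including the player's random choices.

\subsection{Standard Tools}
We use Ville's inequality: a nonnegative supermartingale started at $z$ reaches $z'$ with probability at most $z/z'$. We also use Doob's $L^2$ inequality, Pinsker's inequality, and the chain rule and data processing inequality for relative entropy. The relative entropy of Bernoulli distributions satisfies
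\begin{equation}\label{eq:kl}
p\log\frac1q-\log2\ \le\ \mathrm{kl}(p,q)\ \le\ \frac{(p-q)^2}{q(1-q)}.
\end{equation}
We refer to~\cite{LS20} for background, including the usual bound for exponential weights.

\begin{proposition}\label{prop:hedge}
Let $z^{(1)},z^{(2)},\ldots\in\mathbb R^n_{\ge0}$ and $\eta>0$, and let $q^{(t)}$ be the distribution with $q^{(t)}(v)\propto\exp(-\eta\sum_{s<t}z^{(s)}(v))$. For all $u$ and $t'$,
\[
\sum_{t\le t'}\inner{q^{(t)}-\be_u}{z^{(t)}}\le\frac{\log n}{\eta}+\frac\eta2\sum_{t\le t'}\sum_vq^{(t)}(v)z^{(t)}(v)^2 .
\]
\end{proposition}

\section{Regret Decomposition along Time}\label{sec:decomp}

Our algorithm combines the advice of \emph{agents} that enter and leave during the game. Section~\ref{sec:schedule} defines the schedules that manage the agents, Section~\ref{sec:algo} gives the algorithm, and Section~\ref{sec:analysis} analyzes it.

\subsection{Legal Schedule}\label{sec:schedule}
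An agent $i$ has a \emph{base rate} $a_i>0$, an \emph{endowment} $\omega_i>0$ and a \emph{step size} $\lambda_i\in(0,\frac12]$, all fixed when it is admitted. It is \emph{active} from its admission until its retirement.

At the start of round $t$, a \emph{schedule} retires and admits agents as a function of $\F_{t-1}$. It then chooses, possibly at random, an arm $u_i^{(t)}$ \emph{named} by each active agent and an exploration vector $h^{(t)}\in\mathbb R^V_{\ge0}$. The schedule is \emph{legal with budget} $\omega\le\frac14$ if the following always hold.
\begin{itemize}
\item In every round some agent is active, and $|h^{(t)}|\le\frac12$.
\item Every active agent satisfies $a_i\le\omega$ and $h^{(t)}(\Nin(u_i^{(t)}))\ge a_i$.
\item The endowments of all agents ever admitted sum to at most $\omega$.
\end{itemize}

\subsection{The Algorithm}\label{sec:algo}
Each agent holds a \emph{wealth} $w_i$, equal to $\omega_i$ on admission. Round $t$ proceeds as follows.
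\begin{enumerate}
\item Update the set of active agents, and let $M_t$ be their total wealth. If $M_t>\frac18$, \emph{halt}: pull arbitrary arms in this round and in all later rounds.
\item Obtain the named arms and $h^{(t)}$, and put $\rho_i=a_i+w_i$. Draw an active agent with probability proportional to $\lambda_i\rho_iw_i$. Let $B_t$ be the arm it names.
\item With $i$ ranging over the active agents, set
\[
g^{(t)}=h^{(t)}+\sum_iw_i\,\be_{\nu(u_i^{(t)})}+\big(\max_i\rho_i\big)\be_{\nu(B_t)},
\qquad
Z^{(t)}=(1-|g^{(t)}|)\,\be_{B_t}+g^{(t)},
\]
and pull $A_t\sim Z^{(t)}$.
\item For every $v$ with $Z^{(t)}(\Nin(v))>0$, set
\[
\hat\ell^{(t)}(v)=\frac{\one[A_t\in\Nin(v)]}{Z^{(t)}(\Nin(v))}\,\ell^{(t)}(v),
\qquad
\hat r^{(t)}(v)=\hat\ell^{(t)}(B_t)-\hat\ell^{(t)}(v).
\]
\item For every active agent, set $w_i\leftarrow w_i\big(1+\lambda_i\rho_i\,\hat r^{(t)}(u_i^{(t)})\big)$.
\end{enumerate}

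Since $|g^{(t)}|\le\frac12+\frac18+(\frac14+\frac18)=1$, the vector $Z^{(t)}$ is a distribution. Let $\tau\le T$ be the number of rounds completed without halting, so that $\{t\le\tau\}\in\F_{t-1}$. For $t\le\tau$ put
\[
r^{(t)}(v)=\ell^{(t)}(B_t)-\ell^{(t)}(v).
\]
Let $\E'$ denote expectation given everything that precedes the draw of $A_t$. If both $v$ and $B_t$ are observed with probability at least $\rho>0$ under $Z^{(t)}$, then their estimates are unbiased and lie in $[0,1/\rho]$. Hence
\begin{equation}\label{eq:moments}
\E'\hat r^{(t)}(v)=r^{(t)}(v),\qquad|\hat r^{(t)}(v)|\le\frac1\rho,\qquad
\E'\big(r^{(t)}(v)-\hat r^{(t)}(v)\big)^2\le\E'\hat r^{(t)}(v)^2\le\frac2\rho .
\end{equation}
By step 3, this applies with $v=u_i^{(t)}$ and $\rho=\rho_i$. In particular, wealth stays positive.

\subsection{The Decomposition Theorem}\label{sec:analysis}
For an agent $i$ admitted in round $t_0$, let
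\[
Y_i=\max_{t'}\sum_{t=t_0}^{t'}r^{(t)}(u_i^{(t)}).
\]
Here $t'$ ranges over $t_0-1$ and the rounds $t'\le\tau$ in which $i$ is active, so $Y_i\ge0$.

\begin{theorem}\label{thm:decomp}
For a legal schedule with budget $\omega$ and any arm $u$,
\begin{equation}\label{eq:decomp}
R_u(T)\le\E\sum_{t\le\tau}r^{(t)}(u)-\E\sum_{t\le\tau}\inner{h^{(t)}}{r^{(t)}}+11\omega T.
\end{equation}
Moreover, an agent $i$ that is admitted in round $t_0$ for at most $n$ rounds satisfies
\begin{equation}\label{eq:agent}
\E[Y_i\mid\F_{t_0-1}]\le\frac{1+\log(1+a_i/\omega_i)}{\lambda_ia_i}+6\lambda_in.
\end{equation}
\end{theorem}

To bound the first term of~\eqref{eq:decomp}, one cuts time into intervals and charges each interval to an agent. The bound~\eqref{eq:agent} involves only the parameters of that agent. By summing over the values of $t_0$, it also applies to an agent selected at a random round, provided the selection is determined at the start of that round.

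The theorem rests on two lemmas, proved in Appendix~\ref{app:decomp}.

\begin{lemma}\label{lem:wealth}
We have $\E[M_t\one[t\le\tau]]\le\omega$ for every $t$, and $\PP[\tau<T]\le8\omega$.
\end{lemma}

\begin{lemma}\label{lem:potential}
Let $a>0$ and $\psi(w)=-\frac1a\log(1+\frac aw)$. For $w>0$ and $|\xi|\le\frac12$,
\[
\psi(w(1+\xi))-\psi(w)\ge\frac{\xi-2\xi^2}{a+w}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
For $t\le\tau$ we have $\E'\ell^{(t)}(A_t)=\ell^{(t)}(B_t)-\inner{g^{(t)}}{r^{(t)}}$ and $|g^{(t)}-h^{(t)}|\le2M_t+\omega$. By Lemma~\ref{lem:wealth}, replacing $g^{(t)}$ by $h^{(t)}$ costs at most $3\omega T$ in expectation, and the rounds after $\tau$ cost at most $8\omega T$. This proves~\eqref{eq:decomp}.

For~\eqref{eq:agent}, write $r_t$ and $\hat r_t$ for the values at $u_i^{(t)}$, and $\rho_t$ for the value of $\rho_i$ in round $t$. Apply Lemma~\ref{lem:potential} with $a=a_i$ and $\xi=\lambda_i\rho_t\hat r_t$, and sum over rounds. Since $\psi<0$,
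\[
\sum_{t=t_0}^{t'}\hat r_t\le\frac{\log(1+a_i/\omega_i)}{\lambda_ia_i}+2\lambda_i\sum_{t=t_0}^{t'}\rho_t\hat r_t^2 .
\]
The last term increases with $t'$, and by~\eqref{eq:moments} its final value has conditional expectation at most $4\lambda_in$. The partial sums of $r_t-\hat r_t$ form a martingale whose final variance is at most $2n/a_i$. By Doob's inequality, their maximum has conditional expectation at most $2\sqrt{2n/a_i}\le2\lambda_in+1/(\lambda_ia_i)$. Adding these bounds gives~\eqref{eq:agent}.
\end{proof}

\section{Realizations of the Decomposition}\label{sec:realization}

We give a static schedule for Theorem~\ref{thm:static} and an adaptive one for the upper bound in Theorem~\ref{thm:main}. Both use a number $\Lambda\in[1,N]$ and the parameters
\begin{equation}\label{eq:params}
\lambda=(\Lambda/T)^{\frac13},\qquad\gamma=\lambda/\Lambda,\qquad\text{so that}\qquad
\frac1{\lambda^2}\le\frac1{\lambda\gamma}=\lambda T=\Lambda^{\frac13}T^{\frac23}.
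\end{equation}
We will also use that, for $\theta\ge1$ and $s\ge0$,
\begin{equation}\label{eq:theta}
1+\log(1+2^s\theta e^\theta)\le1+\log(2^se^{2\theta})\le(s+3)\theta.
\end{equation}

\subsection{Static Realization}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Let $\Lambda=\Lambda(V)$. If $\lambda>\frac18$, the trivial bound $T$ suffices. Otherwise use one agent for each arm $u$, always active and always naming $u$. Its base rate is $\gamma\theta_u^V$, its endowment is $\gamma e^{-\theta_u^V}$, and its step size is $\lambda$. Put $h^{(t)}=\gamma x^V$.

By Lemma~\ref{lem:entropy}(c), $|h^{(t)}|\le2\lambda$ and the schedule is legal with budget $2\lambda$. By~\eqref{eq:agent} and~\eqref{eq:theta}, the first term of~\eqref{eq:decomp} is at most $3/(\lambda\gamma)+6\lambda T=9\lambda T$. Therefore $R_u(T)\le(9+2+22)\lambda T$. The second inequality of the theorem is Lemma~\ref{lem:entropy}(b).
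\end{proof}

\subsection{Adaptive Realization}\label{sec:adaptive}
Let $G$ be weakly observable, let $T\ge(2N)^{12}$, and take $\Lambda=\Lambda_G$. Put
\[
\beta=\frac1{8N^2},\qquad Q=9N\lambda T.
\]
The assumption on $T$ gives $\lambda\le1/(16N^3)\le\min\{\beta,\frac1{128}\}$.

\subsubsection{The Schedule}
Let $\hat D_t(v)=\sum_{s\le t}\hat r^{(s)}(v)$. The arm $v$ is \emph{dropped} at the end of the first round $t\le\tau$ with $\hat D_t(v)\le-Q$. Call this round $\sigma_v$, and put $\sigma_v=\tau$ if $v$ is never dropped. Let $S_t$ be the set of arms not dropped before round $t$. Split it into the \emph{watched} arms and the \emph{hidden} arms:
\[
W_t=\{u\in S_t:\Nin(u)\cap S_t\ne\varnothing\},\qquad I_t=S_t\setminus W_t.
\]
The sets $S_t$ and $W_t$ only shrink, and $W_1=V$. The set $I_t$ is empty or independent. There are three kinds of agents.

\smallskip
\emph{Reserve agents.} When $v$ is dropped, an agent naming $v$ is admitted for all remaining rounds. Its base rate and endowment are $\lambda/N$, and its step size is $\lambda$.

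\smallskip
\emph{The watcher.} This agent is active while $W_t\ne\varnothing$. Its base rate, endowment and step size all equal $\lambda$. It names an arm $U_t\sim q^{(t)}$. Here $q^{(t)}$ is the exponential weights distribution on $W_t$ for the estimates $\hat\ell$, with $\eta=T^{-1/2}$, restarted whenever $S_t$ changes.

\smallskip
\emph{Interval agents.} Let $2^K$ be the least power of two that is at least $T$, and let $\bar s=\lfloor\log_2(1/\lambda)\rfloor\le K$. For each \emph{depth} $s\in[\bar s]$, divide $[2^K]$ into $2^s$ intervals of length $2^{K-s}$, and put
\[
\gamma_s=2^{-s/3}\gamma,\qquad\lambda_s=2^{2s/3}\lambda\le\lambda^{1/3}\le\tfrac12.
\]
Suppose an interval of depth $s$ starts in a round with hidden set $I$. For each $u\in I$, admit an agent that names $u$ throughout the interval and then retires. Its base rate is $\gamma_s\theta_u^I$, its endowment is $2^{-s}\gamma_se^{-\theta_u^I}$, and its step size is $\lambda_s$.

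\smallskip
Let $I(s,t)$ be the hidden set at the start of the interval of depth $s$ that contains $t$. The exploration vector is
\begin{equation}\label{eq:h}
h^{(t)}=\frac\lambda N\one_V+\beta\one_{S_t}+\sum_{s=1}^{\bar s}\gamma_s\,x^{I(s,t)}.
\end{equation}

This schedule is legal with budget $6\lambda$. Since $\sum_{s\ge1}2^{-s/3}<4$, the last term of~\eqref{eq:h} has mass at most $8\lambda$, so $|h^{(t)}|\le\frac18+9\lambda\le\frac12$. The three terms of~\eqref{eq:h} supply the base rates of the three kinds of agents, and each base rate is at most $2\lambda$. The endowments sum to at most $\lambda+\lambda+\sum_s\gamma_s\Lambda\le6\lambda$. The watcher is active if $S_t=V$, and a reserve agent is active otherwise.

Every arm is observed with probability at least $\lambda/N$. So~\eqref{eq:moments} holds for every $v$ with $\rho=\lambda/N$.

\subsubsection{Regret of the Schedule}
The following four lemmas are proved in Appendix~\ref{app:adaptive}. The first says that the term $\beta\one_{S_t}$ is cheap, although its mass does not decrease with $T$.

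\begin{lemma}\label{lem:explore}
$-\E\sum_{t\le\tau}\inner{h^{(t)}}{r^{(t)}}\le11\lambda T$.
\end{lemma}

Fix an arm $u$, and let $\mathcal D$ be the event that $u$ is dropped. On this event, the lead $Q$ over $u$ pays for the weak guarantee of its reserve agent.

\begin{lemma}\label{lem:dropped}
$\E\big[\one[\mathcal D]\sum_{t\le\tau}r^{(t)}(u)\big]\le\lambda T$.
\end{lemma}

An arm that is never dropped is first watched, and possibly hidden afterwards. While watched, it is observed at the constant rate $\beta$. Its hidden period is covered by a short initial piece and at most one interval of each depth.

\begin{lemma}\label{lem:watched}
$\E\big(\sum_{t\le\tau:\,u\in W_t}r^{(t)}(u)\big)_+\le11\lambda T$.
\end{lemma}

\begin{lemma}\label{lem:hidden}
$\E\big[\one[\mathcal D^c]\sum_{t\le\tau:\,u\in I_t}r^{(t)}(u)\big]\le81\lambda T$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
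On $\mathcal D^c$, the arm $u$ lies in $W_t$ or in $I_t$ for every $t\le\tau$. So Lemmas~\ref{lem:dropped}--\ref{lem:hidden} bound the first term of~\eqref{eq:decomp} by $93\lambda T$. With Lemma~\ref{lem:explore} and $\omega=6\lambda$, we get $R_u(T)\le(93+11+66)\lambda T=170\lambda T$.
\end{proof}

\subsection{Remark on Computation}
By Lemma~\ref{lem:entropy}, the vectors $x^S$ come from convex programs, and the adaptive schedule meets at most $N$ nonempty hidden sets. We do not give an efficient way to compute $\Lambda_G$. It is used only for tuning, and the proof gives regret $170\Lambda^{1/3}T^{2/3}$ for any choice $\Lambda\in[\Lambda_G,N]$.

\section{The Lower Bound}\label{sec:lower}

Let $I$ be an independent set. A family $\CC$ of subsets of $I$ is a \emph{$(k,D)$-cover} of $I$ if
\begin{itemize}
\item for every $v\in V$, the set $\Nout(v)\cap I$ is contained in a union of at most $k$ members of $\CC$, and
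\item every $u\in I$ belongs to at most $D$ members of $\CC$.
\end{itemize}
Let $\Lambda(\CC)$ be the maximum of $H(y)$ over $y\in\mathbb R^I_{\ge0}$ with $y(C)\le1$ for all $C\in\CC$. Every $u\in I$ belongs to some member, and the constant vector $1/|I|$ is feasible. Hence $\log(e|I|)\le\Lambda(\CC)\le|I|$.

\begin{theorem}\label{thm:lower}
Let $G$ be weakly observable, and let $\CC$ be a $(k,D)$-cover of an independent set $I$. For $T\ge N$,
\[
R^*(T)\ge\frac1{64}\max\Big\{\delta^*(I),\ \frac{\Lambda(\CC)}k-2\delta^*(I)\log\log(8D)\Big\}^{\frac13}T^{\frac23}.
\]
In particular,
\begin{equation}\label{eq:lower}
R^*(T)\ge\frac1{64}\left(\frac{\Lambda(\CC)}{k\,(1+2\log\log(8D))}\right)^{\frac13}T^{\frac23}.
\end{equation}
\end{theorem}

The sets $\Nout(v)\cap I$ form a $(1,\Delta)$-cover with $\Lambda(\CC)=\Lambda(I)$. Thus~\eqref{eq:lower} gives the lower bound in Theorem~\ref{thm:main}.

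In the setting of~\cite{CHZ23}, $I$ is a disjoint union of sets $S_j$. Each vertex has out-neighbors in at most one $S_j$, and at most $t_j$ of them. Then $\{S_j\}$ is a $(1,1)$-cover with $\Lambda(\CC)=\sum_j\log(e|S_j|)$, and $\delta^*(I)\ge\sum_j|S_j|/t_j$. This recovers their bound $\Omega\big((\sum_j\max\{\log|S_j|,|S_j|/t_j\})^{1/3}T^{2/3}\big)$.

To prove Theorem~\ref{thm:lower}, fix an algorithm whose regret is always at most some $R>0$. The maximum in the theorem is at most $N\le T$, so we may assume $R<T/64$. Put
\[
\eps=\frac{16R}T<\frac14,\qquad\kappa=\eps^2R=\frac{256R^3}{T^2}.
\]

\begin{lemma}\label{lem:lb-delta}
$\delta^*(I)\le88\kappa$.
\end{lemma}

\begin{lemma}\label{lem:lb-entropy}
$\Lambda(\CC)\le2+160k\kappa+2k\,\delta^*(I)\log\big(16e\log(8D)\big)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lower}. The second is the main step. We hide a slightly better arm in $I$, and weight the likelihood ratio of each arm $u$ by $y_u$. To find the better arm, the player must typically raise its weight from $y_u$ to about $1/\log D$. Until then, the weights remain a packing up to a constant factor around that arm, however adaptively the player samples. So each expensive pull contributes only $O(k\eps^2)$ to the weighted information.

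\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\delta^*(I)\ge1$ and $2+2\log(16e)<9.6$, the two lemmas give
\[
\frac{\Lambda(\CC)}k-2\delta^*(I)\log\log(8D)\le160\kappa+9.6\,\delta^*(I)\le1024\kappa.
\]
Hence the maximum $\mu$ in the theorem satisfies $\mu\le1024\kappa=64^3R^3/T^2$, which is the first claim. The second follows from $\Lambda(\CC)/k\le\mu+2\mu\log\log(8D)$.
\end{proof}

\section{Applications}\label{sec:application}

We first compare Theorem~\ref{thm:main} with the bounds of~\cite{HZ22}. We then prove Theorems~\ref{thm:cliques}--\ref{thm:degenerate}, and show that the lower bound in Theorem~\ref{thm:main} can also be the true rate.

\subsection{Partitioned Graphs}

\begin{corollary}\label{cor:partition}
Let a weakly observable graph be partitioned into strongly observable singletons and blocks $V_1,\dots,V_m$. Suppose each $G[V_k]$ is observable, with $n_k\ge2$ vertices and fractional domination number $\delta_k^*$. For $T\ge(2N)^{12}$,
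\[
R^*(T)\le170\Big(\sum_{k=1}^m\delta_k^*\log\frac{en_k}{\delta_k^*}\Big)^{\frac13}T^{\frac23}.
\]
\end{corollary}

\begin{proof}
An independent set containing a strongly observable vertex is a singleton, and has packing entropy $1$. Every other independent set lies in $\bigcup_kV_k$. Hence $\Lambda_G\le\sum_k\Lambda(V_k)$. Now apply~\eqref{eq:jensen}, using $\delta^*(V_k)\le\delta_k^*\le n_k$.
\end{proof}

This removes the first term of~\eqref{eq:hz} and sharpens the second. The sum is also at most $\sum_kn_k\le\max_k\sqrt{n_k}\cdot\sum_k\sqrt{n_k}$. So the corollary likewise covers the worst-case bound of the adaptive realization in~\cite{HZ22}.

\subsection{Union of Loop-less Cliques}

\begin{proof}[Proof of Theorem~\ref{thm:cliques}]
Independent sets have at most $m$ vertices, so $\Lambda_G\le m$. A set $I$ with one vertex from each clique is independent and has $\delta^*(I)=m$. Apply Theorems~\ref{thm:main} and~\ref{thm:lower}.
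\end{proof}

\subsection{Hypercubes and Regular Bipartite Graphs}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
The constant vector $1/d$ is both a packing and a fractional dominating set. So $\delta^*(V)=N/d$, and Theorem~\ref{thm:static} gives the upper bound.

Let $I$ be one side of the bipartition. The constant vectors $1/d$ on the two sides show that $\delta^*(I)=\frac N{2d}$ and $\Lambda(I)\ge\frac N{2d}\log(ed)$. The neighborhoods form a $(1,d)$-cover of $I$. Thus the maximum in Theorem~\ref{thm:lower} is at least
\[
\frac N{2d}\max\{1,\ \log(ed)-2\log\log(8d)\}=\Omega\Big(\frac Nd\log(ed)\Big).\qedhere
\]
\end{proof}

In particular, for $n\ge2$ the $n$-dimensional hypercube has regret $\Theta\big((2^n\log n/n)^{1/3}T^{2/3}\big)$.

\subsection{Graphs with Bounded Degeneracy}

\begin{proof}[Proof of Theorem~\ref{thm:degenerate}]
Order the vertices so that each has at most $d$ earlier neighbors. Greedy coloring splits $V_0$ into at most $d+1$ independent sets, so $\Lambda(V_0)/(d+1)\le\Lambda_G\le\Lambda(V_0)$. The upper bound follows from Theorem~\ref{thm:main}.

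Let $I$ attain $\Lambda_G$. Let $\CC$ consist of the singletons of $I$ and, for every $v$, the set of out-neighbors of $v$ in $I$ that come after $v$. This is a $(d+1,d+1)$-cover. Each member lies in an out-neighborhood, so $\Lambda(\CC)\ge\Lambda(I)$. Apply~\eqref{eq:lower}.
\end{proof}

\subsection{Graphs Attaining the Lower Bound}
In Theorems~\ref{thm:cliques}--\ref{thm:degenerate}, the upper bound of Theorem~\ref{thm:main} is tight. Here is a family at the other end. Let $m\ge3$ and $n=\lceil\log m\rceil$. The graph $G_m$ has a \emph{cell} $(i,j)$ for each $i\in[m]$ and $j\in[n]$, and a vertex $v_f$ for each map $f:[m]\to[n]$. The vertex $v_f$ has a self-loop and an edge to every cell $(i,f(i))$. There are no other edges.

\begin{proposition}\label{prop:gap}
For $G=G_m$ and $T\ge(2N)^{12}$, we have $R^*(T)=\Theta\big((\Lambda_G/\log\log(8\Delta))^{1/3}T^{2/3}\big)$.
\end{proposition}

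The proof, in Appendix~\ref{app:gap}, runs a separate bandit algorithm in each row, in the spirit of the two-level method of~\cite{HZ22}.

\section{Conclusions and Future Work}

For long horizons, the packing entropy of independent sets determines the regret of every weakly observable graph within a factor $O((\log\log(8\Delta))^{1/3})$. It does so within a constant on several natural families.

A constant-factor characterization for all graphs remains open, and Proposition~\ref{prop:gap} shows that it needs a finer parameter. We have also not optimized the condition $T\ge(2N)^{12}$. It would be interesting to know at which horizon independent sets begin to determine the regret.

\appendix

\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

(a) For $x\ge0$ write $\theta_u=x(\Nin(u))$. Every packing $y$ satisfies $y_u\log(e/y_u)\le y_u\theta_u+e^{-\theta_u}$, with equality at $y_u=e^{-\theta_u}$. It also satisfies
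\[
\sum_{u\in S}y_u\theta_u=\sum_vx_v\,y(\Nout(v)\cap S)\le|x|.
\]
So the minimum in (a) is at least $\Lambda(S)$. The minimum is attained, because the objective is at least $|x|$. At a minimizer, put $y_u=e^{-\theta_u}$. The first-order conditions say that $y(\Nout(v)\cap S)\le1$, with equality when $x_v>0$. So $y$ is a packing for which both inequalities above are tight. Monotonicity is immediate from the formula, and subadditivity follows by adding minimizers.

(b) Each unit vector on $S$ is a packing, and by observability every packing has entries at most $1$. This gives $1\le\delta^*(S)\le|S|$ and $H(y)\ge|y|$. The remaining inequalities follow from~\eqref{eq:jensen} and the monotonicity stated before it.

(c) Add a minimizer from (a) to an optimal fractional dominating set of $S$. \qed

\section{Proofs of Lemma~\ref{lem:wealth} and Lemma~\ref{lem:potential}}\label{app:decomp}

\subsection{Proof of Lemma~\ref{lem:wealth}}
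Condition on $\F_{t-1}$ and on the choices of the schedule in a round $t\le\tau$. By~\eqref{eq:moments}, the expected change of total wealth in step 5 is
\[
\sum_i\lambda_i\rho_iw_i\big(\E\,\ell^{(t)}(B_t)-\ell^{(t)}(u_i^{(t)})\big).
\]
This is zero by the sampling rule in step 2. Let $\Omega_t\le\omega$ be the total endowment admitted up to and including round $t$. Retirements only remove wealth. So $M_t+\omega-\Omega_t$, frozen once the algorithm halts, is a supermartingale. It starts at $\omega$ and is at least $M_t\ge0$. The first claim follows, and Ville's inequality gives the second. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}
Using $-\log(1-z)\ge z$ and $1+\xi\ge\frac12$,
\[
\psi(w(1+\xi))-\psi(w)=-\frac1a\log\Big(1-\frac a{a+w}\cdot\frac\xi{1+\xi}\Big)\ge\frac1{a+w}\cdot\frac\xi{1+\xi}\ge\frac{\xi-2\xi^2}{a+w}.
\]
This is the claimed inequality. \qed

\section{Proofs for the Adaptive Realization}\label{app:adaptive}

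\subsection{Proof of Lemma~\ref{lem:explore}}
The first and last terms of~\eqref{eq:h} have total mass at most $9\lambda$, so they contribute at most $9\lambda T$. Since $\{t\le\sigma_v\}\in\F_{t-1}$, the middle term contributes
\[
-\beta\sum_v\E\sum_{t\le\sigma_v}r^{(t)}(v)=-\beta\sum_v\E\hat D_{\sigma_v}(v).
\]
The increments of $\hat D$ are at most $N/\lambda\le N\lambda T$ in absolute value. Hence $\hat D_{\sigma_v}(v)\ge-Q-N\lambda T=-10N\lambda T$, and this contribution is at most $10\beta N^2\lambda T\le2\lambda T$. \qed

\subsection{Proof of Lemma~\ref{lem:dropped}}
Let $p=\PP[\mathcal D]$ and $X=\sum_{t\le\sigma_u}(r^{(t)}(u)-\hat r^{(t)}(u))$. Let $Y$ be the quantity $Y_i$ for the reserve agent of $u$, or $0$ if that agent is never admitted. On $\mathcal D$,
\[
\sum_{t\le\tau}r^{(t)}(u)\le-Q+X+Y.
\]
By~\eqref{eq:moments} and~\eqref{eq:params}, $\E X^2\le2NT/\lambda\le2N(\lambda T)^2$. The Cauchy--Schwarz inequality then gives
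\[
\E[\one[\mathcal D]X]\le\lambda T\sqrt{2Np}\le(Np+\tfrac12)\lambda T.
\]
The reserve agent is admitted only on $\mathcal D$, so~\eqref{eq:agent} gives $\E Y\le p\,(2N/\lambda^2+6\lambda T)\le8Np\lambda T$. Since $Q=9N\lambda T$, the terms containing $p$ cancel, leaving $\lambda T/2$. \qed

\subsection{Proof of Lemma~\ref{lem:watched}}
All sums over $t$ in this proof run over the rounds $t\le\tau$ with $u\in W_t$. These rounds form an initial segment of the watcher's active period, and whether $t$ is one of them is determined by $\F_{t-1}$. Put
\[
\zeta_t=\ell^{(t)}(U_t)-\ell^{(t)}(u)-\inner{q^{(t)}-\be_u}{\hat\ell^{(t)}}.
\]
Then
\[
\sum_tr^{(t)}(u)=\sum_tr^{(t)}(U_t)+\sum_t\inner{q^{(t)}-\be_u}{\hat\ell^{(t)}}+\sum_t\zeta_t .
\]
We bound the expected positive part of each sum on the right.

For the first sum, \eqref{eq:agent} gives the bound $2/\lambda^2+6\lambda T\le8\lambda T$.

The watcher starts exponential weights at most $N$ times, and $W_t$ is constant during each run. By Proposition~\ref{prop:hedge}, the second sum is at most
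\[
\frac{N\log N}\eta+\frac\eta2\sum_t\sum_vq^{(t)}(v)\hat\ell^{(t)}(v)^2 .
\]
Every $v\in W_t$ is observed with probability at least $\beta$, so $\E'\hat\ell^{(t)}(v)^2\le1/\beta$. The displayed quantity is nonnegative, and its expectation is at most $N\log N/\eta+\eta T/(2\beta)\le5N^2\sqrt T$.

Finally, $\E[\zeta_t\mid\F_{t-1}]=0$ and $\E[\zeta_t^2\mid\F_{t-1}]\le2+4/\beta\le6/\beta$. Thus $\E|\sum_t\zeta_t|\le\sqrt{6T/\beta}\le7N^2\sqrt T$.

Since $T^{1/6}\ge4N^2$, we have $12N^2\sqrt T\le3T^{2/3}\le3\lambda T$, and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:hidden}}
If $u$ is never hidden, the sum is empty. Otherwise let $t^*\ge2$ be the first round in which it is hidden. For $0\le s\le\bar s$, let $t_s$ be the least integer that is at least $t^*$ and congruent to $1$ modulo $2^{K-s}$. Then
\[
t_0=2^K+1>T,\qquad t_{s-1}\in\{t_s,\ t_s+2^{K-s}\},\qquad t_{\bar s}-t^*<2^{K-\bar s}\le4\lambda T.
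\]
For $s\in[\bar s]$, let $Y^{[s]}$ be the quantity $Y_i$ for the agent of depth $s$ that is admitted in round $t_s$ and names $u$. Put $Y^{[s]}=0$ if there is no such agent.

On $\mathcal D^c$, the arm $u$ is hidden in every round from $t^*$ to $\tau$. Each nonempty set $[t_s,t_{s-1})\cap[1,\tau]$ is therefore an initial segment of the active period of that agent. Hence
\[
\one[\mathcal D^c]\sum_{t\le\tau:\,u\in I_t}r^{(t)}(u)\le4\lambda T+\sum_{s=1}^{\bar s}Y^{[s]}.
\]
The event $\{t_s=t\}$ belongs to $\F_{t-1}$, and the agent is active for at most $2^{1-s}T$ rounds. So~\eqref{eq:agent} and~\eqref{eq:theta} give
\[
\E Y^{[s]}\le\frac{s+3}{\lambda_s\gamma_s}+12\lambda_s2^{-s}T=(s+15)\,2^{-s/3}\lambda T.
\]
The lemma follows from $\sum_{s\ge1}(s+15)2^{-s/3}<77$. \qed

\section{Proofs of Lemma~\ref{lem:lb-delta} and Lemma~\ref{lem:lb-entropy}}\label{app:lower}

We use random losses, independent across arms and rounds. By averaging, the expected regret against any fixed arm is still at most $R$. Let $T_u$ be the number of pulls of $u$.

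Under $\PP_0$, the arms of $I$ have Bernoulli losses with mean $\frac12$, and all other arms have loss $1$. For $u\in I$, the law $\PP_u$ is the same except that $u$ has mean $\frac12-\eps$. Let $X$ be the number of pulls outside $I$. Only these pulls reveal losses in $I$.

Under $\PP_0$, each pull outside $I$ costs $\frac12$ in expected regret. Under $\PP_u$, each pull of an arm other than $u$ costs at least $\eps$. Hence
\begin{equation}\label{eq:lb-basic}
\E_0X\le2R,\qquad\PP_u[T_u\le T/2]\le\frac{2R}{\eps T}=\frac18.
\end{equation}
Put $\pi_u=\PP_0[T_u>T/2]$. These events are disjoint, so $\sum_{u\in I}\pi_u\le1$.

\subsection{Proof of Lemma~\ref{lem:lb-delta}}
Let $n_u$ be the number of rounds in which $u$ is observed. All $u\in I$ but at most one have $\pi_u\le\frac12$. For these arms, Pinsker's inequality, the chain rule and~\eqref{eq:kl} give
\[
2(3/8)^2\le\mathrm{kl}(\tfrac12,\tfrac12-\eps)\,\E_0n_u\le6\eps^2\E_0n_u,
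\]
so $\eps^2\E_0n_u\ge\frac1{22}$. Take a packing $y$ of $I$ with $|y|=\delta^*(I)$. Its entries are at most $1$, and $\sum_uy_un_u\le X$. Therefore $(\delta^*(I)-1)/22\le\eps^2\E_0X\le2\kappa$, that is, $\delta^*(I)\le1+44\kappa$.

It remains to show $1\le44\kappa$, for which we use the two-arm instance of~\cite{ACDK15}. Since $G$ is weakly observable, there are distinct vertices $u,v$, neither of which is in $\Nin(u)$. Give $v$ the loss $\frac12$, give $u$ a Bernoulli loss with mean $\frac12-\eps$ or $\frac12+\eps$, and give all other arms the loss $1$. As in~\eqref{eq:lb-basic}, the event $T_u>T/2$ has probability at least $\frac78$ in the first case and at most $\frac18$ in the second. In the first case, $u$ is observed at most $2R$ times in expectation. So
\[
1\le2(3/4)^2\le2R\cdot\mathrm{kl}(\tfrac12-\eps,\tfrac12+\eps)\le44\kappa,
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:lb-entropy}}
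Let $y$ attain $\Lambda(\CC)$. The vector $y/k$ is a packing of $I$, so $|y|\le k\delta^*(I)$. Put
\[
b=\frac1{4\log(8D)}\le\frac18,\qquad U=\{u\in I:4b\pi_u<y_u<b\}.
\]
Let $L_u(t)$ be the density of $\PP_u$ with respect to $\PP_0$ on $\F_t$. It is multiplied by $1+2\eps$ when $u$ is observed with loss $0$, and by $1-2\eps$ when $u$ is observed with loss $1$. For $u\in U$, let $z_u(t)$ be the process $y_uL_u(t)$, frozen the first time it is at least $b$. Then $z_u(t)\le\frac32b$ always.

Call $C\in\CC$ \emph{overloaded} at time $t$ if $\sum_{v\in C\cap U}z_v(t)>5$. For $u\in U$, let $\tau_u$ be the first time at which $z_u\ge b$ or some $C\ni u$ is overloaded. Put $\tau_u=T$ if there is no such time. Let $K_u$ be the relative entropy of $\PP_u$ with respect to $\PP_0$ on $\F_{\tau_u}$.

\smallskip
\emph{Step 1: overload is unlikely.} Fix $u\in U$ and $C\ni u$, and consider
\[
\Pi_t=\prod_{v\in(C\cap U)\setminus\{u\}}\Big(1+\frac{z_v(t)}{2b}\Big).
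\]
Under $\PP_u$, given $\F_{t-1}$ and $A_t$, the increments of these factors are independent and have mean zero. So $\Pi_t$ is a $\PP_u$-martingale. Also $\Pi_0\le e^{y(C)/(2b)}\le e^{1/(2b)}$.

If $C$ is overloaded at time $t$, then the $z_v(t)$ in the product sum to more than $4$. Since $\log(1+z)\ge z/2$ on $[0,1]$, this forces $\Pi_t\ge e^{1/b}$. By Ville's inequality and a union bound, the $\PP_u$-probability that some $C\ni u$ is ever overloaded is at most $De^{-1/(2b)}\le\frac18$.

\smallskip
\emph{Step 2: each $K_u$ is large.} If $z_u(T)<b$, then $L_u(T)<b/y_u$. By~\eqref{eq:lb-basic} and a change of measure on the event $T_u>T/2$,
\[
\PP_u[z_u(T)<b]\le\frac18+\frac b{y_u}\pi_u\le\frac38.
\]
Together with Step 1, this gives $\PP_u[z_u(\tau_u)\ge b]\ge\frac12$. On the other hand, $z_u$ is a $\PP_0$-martingale, so $\PP_0[z_u(\tau_u)\ge b]\le y_u/b$. Data processing and~\eqref{eq:kl} give $K_u\ge\frac12\log(b/y_u)-\log2$. Equivalently,
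\begin{equation}\label{eq:Ku}
\log\frac e{y_u}\le2K_u+\log\frac{4e}b\qquad\text{for all }u\in U.
\end{equation}

\smallskip
\emph{Step 3: the weighted sum of the $K_u$ is small.} Let $J_t=\{u\in U\cap\Nout(A_t):\tau_u\ge t\}$. By the chain rule and~\eqref{eq:kl}, $K_u\le4\eps^2\sum_t\PP_u[u\in J_t]$.

The event $u\in J_t$ is determined by $\F_{t-1}$ and $A_t$. On that information the density of $\PP_u$ with respect to $\PP_0$ is $L_u(t-1)$. Moreover, $y_uL_u(t-1)=z_u(t-1)$ when $u\in J_t$. Therefore
\[
\sum_{u\in U}y_uK_u\le4\eps^2\,\E_0\sum_{t=1}^T\sum_{u\in J_t}z_u(t-1).
\]
If $A_t\in I$, then $J_t$ is empty. Otherwise $J_t$ is covered by at most $k$ members of $\CC$. A member that meets $J_t$ is not overloaded at time $t-1$, by the definition of $\tau_u$. So the inner sum is at most $5k$, and~\eqref{eq:lb-basic} gives
\begin{equation}\label{eq:sumK}
\sum_{u\in U}y_uK_u\le20k\eps^2\,\E_0X\le40k\kappa.
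\end{equation}

\smallskip
\emph{Step 4: the remaining arms.} The arms with $y_u\le4b\pi_u$ have total weight at most $4b\le\frac12$. By~\eqref{eq:jensen}, they contribute at most $\frac12\log(2e|I|)\le\frac12\Lambda(\CC)+1$ to $H(y)$. Every other arm outside $U$ has $y_u\ge b$, and hence $\log(e/y_u)\le\log(4e/b)$. Combining this with~\eqref{eq:Ku} and~\eqref{eq:sumK},
\[
\Lambda(\CC)=H(y)\le\tfrac12\Lambda(\CC)+1+80k\kappa+k\delta^*(I)\log\frac{4e}b.
\]
Since $4e/b=16e\log(8D)$, rearranging proves the lemma. \qed

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

The lower bound is Theorem~\ref{thm:main}. The cells form an independent set, and the constant vector $1/m$ is a packing of it. So $\Lambda_G\ge n\log(em)$. Also $\Delta=n^{m-1}$, so $\log\log(8\Delta)=O(\log m)$. It therefore suffices to prove $R^*(T)=O(n^{1/3}T^{2/3})$.

We use Tsallis-INF \cite[Theorem~1]{ZS21}. On any fixed sequence of $t$ loss vectors in $[0,1]^n$, it has expected regret $O(\sqrt{nt})$ under bandit feedback, without knowing $t$.

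Run the schedule of Section~\ref{sec:adaptive} with $\Lambda=n$ and two changes. First, replace the interval agents by $m$ \emph{row agents} that are always active, with base rate $\lambda$, endowment $\lambda/m$ and step size $\lambda$. Row agent $i$ names the cell $(i,f_t(i))$, where $f_t(i)$ is freshly drawn from the current distribution of its own copy of Tsallis-INF. Second, replace the last term of~\eqref{eq:h} by $\lambda\be_{v_{f_t}}$. When drawing $A_t$, let an independent coin $\chi_t$ with mean $\lambda$ select this term. The copies receive the losses of their named cells, and are updated, only when $\chi_t=1$.

This schedule is legal with budget $6\lambda$. The proofs of Lemmas~\ref{lem:explore}--\ref{lem:watched} use nothing about the last term of~\eqref{eq:h} except that its mass is at most $8\lambda$, so they still apply. A vertex $v_f$ has a self-loop and is never hidden. Hence the regret against it is $O(\lambda T)$.

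Now fix a cell $(i,j)$, and put $d_t=\ell^{(t)}((i,f_t(i)))-\ell^{(t)}((i,j))$. The copy in row $i$ depends only on the coins, its own randomness and the fixed losses. For the analysis, we may therefore continue it to round $T$ after a halt. Given all the coins, it faces a fixed sequence of $\sum_t\chi_t$ loss vectors. Since $\chi_t$ is independent of $f_t$,
\[
\lambda\,\E\sum_{t\le T}d_t=\E\sum_{t\le T}\chi_td_t\le O\big(\sqrt{n\lambda T}\big)=O(\lambda^2T).
\]
By Lemma~\ref{lem:wealth}, stopping the sum $\sum_td_t$ at $\tau$ changes its expectation by at most $T\,\PP[\tau<T]=O(\lambda T)$. By~\eqref{eq:agent}, the row agent satisfies $\E Y_i\le(1+\log(1+m))/\lambda^2+6\lambda T=O(\lambda T)$. Thus
\[
\E\sum_{t\le\tau}r^{(t)}((i,j))\le\E Y_i+\E\sum_{t\le\tau}d_t\le O(\lambda T).
\]
Theorem~\ref{thm:decomp} and Lemma~\ref{lem:explore} now bound the regret against $(i,j)$ by $O(\lambda T)=O(n^{1/3}T^{2/3})$. \qed

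\end{document}
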